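\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\TCP}{\mathrm{TCP}}
\newcommand{\SOL}{\mathrm{SOL}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{On the solvability forced by the zeros of a symmetric copositive tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
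The {\it tensor complementarity problem} (TCP) with a copositive tensor is known to be solvable when $q$ is interior to the dual of the solution cone $S$ of the homogeneous problem, and on the whole dual cone when the set of solvable vectors is closed. We determine how much solvability $S$ forces when the tensor is symmetric, its order is unrestricted, and the underlying cone $K\subset\R^n$ is proper and semialgebraic. The answer is topological. Suppose that the part of $S$ on which $q$ is negative is {\it knotted}, as it is whenever it is empty or not contractible. Then the TCP is solvable after all small shifts of $q$ in a fixed interior direction of $K^*$, and at $q$ itself if $q$ is generic or the set of solvable vectors is closed. Otherwise, some symmetric copositive tensor with the same $S$ has no solution at $q$ or at these shifts. When $\dim S\le n-2$, we also find exactly which vectors $q$ are solvable for all such tensors. For $n\ge7$ and $\dim S\le n-4$, being knotted just means being empty or not contractible. As a byproduct, it is undecidable whether $S$ forces solvability, even on the nonnegative orthant.
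\end{abstract}

\section{Introduction}\label{Introduction}

Copositivity is one of the oldest sources of existence theorems for complementarity problems. For a copositive matrix, the {\it linear complementarity problem} (LCP) is solvable for every $q$ in the dual $S^*$ of the cone $S$ of solutions of the homogeneous problem \cite[Theorem 3.8.6]{CPS92}. Thus the single cone $S$ certifies solvability for a whole family of vectors $q$.

The same principle has been carried over to the {\it tensor complementarity problem} (TCP). Strictly copositive tensors give solvable problems for all $q$; see Song and Qi \cite{SQ16}. For a copositive tensor, a theorem of Gowda and Pang \cite{GP92} gives solvability on $\inte S^*$. Yu, Ling and He \cite[Theorem 4.1]{YLH16} extended this to $S^*$ by assuming that the complementary cones are closed, and Gowda \cite[Corollary 7.3]{G17} did so by assuming that the set of solvable vectors is closed. There are further versions for polynomial variational inequalities \cite{H20}, and degree-theoretic results for the case $S=\{0\}$ \cite{G17,PN19}. To our knowledge, no criterion in terms of $S$ is known that reaches outside $S^*$.

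This leaves three questions. First, can $S$ force solvability at vectors outside $S^*$? Second, what is the largest set on which it does so? Third, at which vectors can the closedness assumption be removed?

We study these questions for symmetric copositive tensors on a proper semialgebraic cone $K\subset\R^n$. The condition $q\in S^*$ says that
\begin{equation}\label{Sq}
S_q:=\{x\in S\mid q^\top x<0\}
\end{equation}
is empty. We show that what matters is the topology of $S_q$. We define a set $G(K,S)\supseteq S^*$ by the requirement that $S_q$ be {\it knotted} (Definitions \ref{defknot} and \ref{defG}). It contains every $q$ for which $S_q$ is empty or not contractible, and it contains nothing else if $n\ge7$ and $\dim S\le n-4$. Fix $e\in\inte K^*$, and let $\C(S)$ be the class of symmetric $K$-copositive tensors, of all orders, whose homogeneous solution cone is $S$. The main results are the following.
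\begin{itemize}
\item[(i)] If $q\in G(K,S)$, then for every tensor in $\C(S)$ the vector $q+\varepsilon e$ is solvable for all small $\varepsilon>0$. So is $q$ itself under the closedness assumption, or if $q$ is generic, or if $S\cap q^\perp=\{0\}$ (Theorem \ref{exist}).
\item[(ii)] If $q\notin G(K,S)$, then for some tensor in $\C(S)$ the vector $q$ is unsolvable, and so is a neighborhood of $q+\varepsilon e$ for each small $\varepsilon>0$ (Theorem \ref{sharp}).
\item[(iii)] Let $\dim S\le n-2$. Then $q$ is solvable for every tensor in $\C(S)$ if and only if either $q\in K^*$, or $q\in G(K,S)$ and $S\cap q^\perp=\{0\}$ (Theorem \ref{exact}).
\end{itemize}
The set $G(K,S)$ is larger than $S^*$ exactly when $S$ is not convex, and (i) already adds to the classical theorem for matrices. Symmetry is essential, since without it nothing is forced outside $S^*$. For the nonnegative orthant we also bound the number of solutions from below, and we prove that the orders of the tensors in (ii) admit no computable bound in terms of $n$.

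Several ideas come from elsewhere. Statement (i) rests on Morse theory for constrained problems \cite{JJT00}. It is a real, constrained counterpart of the theorem of Dimca and Papadima \cite{DP03} that the degree of the gradient map of a complex form is determined by the topology of its zeros. Neighborhoods of zero sets are compared as in Durfee \cite{D83}. For (ii) and (iii) we use Lyapunov functions obtained by integrating along a flow \cite{W69}, and the classical device of pushing critical points out of an open manifold \cite{P67}. The main work is to do this with forms that have a prescribed zero set, and to control them at infinity. Noncomputable degree bounds in real algebraic geometry go back to Nabutovsky \cite{N89}.

Section \ref{Model} fixes the model and notation. Section \ref{Prelim} contains the estimates on slopes and the topological definitions. The existence theorem is proved in Section \ref{Existence}, and its two converses in Section \ref{Sharpness}. Section \ref{Conclusions} lists what remains open.

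\section{The Model and Notation}\label{Model}

Let $n\ge2$ and $k:=n-1$. Throughout, $K\subset\R^n$ is a semialgebraic cone which is {\it proper}, that is, closed, convex and pointed with nonempty interior. The dual of a cone $C$ is denoted by $C^*$. For a real tensor $\A=(a_{i_1\ldots i_m})$ of order $m\ge2$ and dimension $n$, put
$$(\A x^{m-1})_i:=\sum_{i_2,\ldots,i_m}a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m},\qquad \A x^m:=x^\top\A x^{m-1}.$$
The problem $\TCP(K,q,\A)$ asks for a vector $x$ with
\begin{equation}\label{TCP}
x\in K,\qquad \A x^{m-1}+q\in K^*,\qquad \A x^m+q^\top x=0 .
\end{equation}
Its solution set is $\SOL(K,q,\A)$. As in \cite{YLH16}, we write
$$S_\A:=\SOL(K,0,\A),\qquad Q(K,\A):=\{q\mid \SOL(K,q,\A)\ne\emptyset\}.$$
The tensor is {\it $K$-copositive} if $\A x^m\ge0$ on $K$.

A symmetric tensor is the same thing as a form $f(x)=\A x^m$, and then $\A x^{m-1}=\nabla f(x)/m$. If it is $K$-copositive, its zeros in $K$ minimize $f$ on $K$, and hence
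$$S_\A=\{x\in K\mid f(x)=0\}=\{x\in K\mid f(x)\le0\}.$$
A {\it zero cone} is a cone $S$ that equals $S_\A$ for some nonzero symmetric $K$-copositive $\A$. The class of all these tensors, of all orders, is $\C(S)$.

We fix $e\in\inte K^*$. Given $q\notin K^*$, we put $\ell(x):=-q^\top x$ and
\begin{equation}\label{sections}
D:=\{x\in K\mid e^\top x=1\},\qquad B_t:=\{x\in D\mid \ell(x)\ge t\},\qquad P:=\{x\in K\mid \ell(x)=1\}.
\end{equation}
For small $t$ these are $k$-dimensional convex sets, and the first two are compact. Their interiors and boundaries are taken in their affine hulls. The empty set is not regarded as contractible.

We use the standard facts on semialgebraic sets \cite{BCR98}: the Tarski--Seidenberg theorem, semialgebraic choice, the analytic curve selection lemma, and Hardt's theorem. The last one says that a continuous semialgebraic function is a trivial fibration, compatibly with finitely many given semialgebraic subsets, over each interval that avoids a certain finite set of values. Moreover, if $\rho$ is continuous and semialgebraic on a compact set, then for small $c>0$ the sets $\{\rho\le c\}$ and $\{\rho<c\}$ deformation retract onto $\{\rho\le0\}$; see \cite{D83}.

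\section{Definitions and Lemmas}\label{Prelim}

By a {\it domain} we mean a closed semialgebraic set $Y$ which, near each of its points, is carried by a local diffeomorphism of the ambient space onto a convex set with nonempty interior. Let $T(x)$ be its tangent cone at $x$. The vectors in $\inte T(x)$ are called {\it inward}. An inward vector remains inward at nearby points of $Y$, so inward vectors can be glued into smooth vector fields by a partition of unity. If $x(r)$ is a smooth curve in $Y$ defined on an open interval, then $\pm x'(r)\in T(x(r))$.

For smooth functions $\Phi$ and $\theta$, define the slopes
\begin{align*}
\sigma(\Phi,x)&:=\max\{-d\Phi_x(w)\mid w\in T(x),\ \|w\|\le1\},\\
\sigma_\theta(\Phi,x)&:=\max\{-d\Phi_x(w)\mid w\in T(x),\ \|w\|\le1,\ d\theta_x(w)\le0\}.
\end{align*}
The point $x$ is {\it stationary} for $\Phi$ on $Y$ if $\sigma(\Phi,x)=0$. Adding a function $\psi$ to $\Phi$ changes either slope by at most $\|\nabla\psi(x)\|$. By approximating $w$ with inward vectors, one sees that $\sigma(\Phi,\cdot)$ is lower semicontinuous, and that $\sigma_\theta(\Phi,\cdot)$ is lower semicontinuous at points that are not stationary for $\theta$. A smooth semialgebraic function has finitely many stationary values, because it is constant along smooth curves of stationary points.

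\begin{lemma}\label{reduction}
Let $\A$ be symmetric with form $f$, let $x\in K$ with $f(x)>0$, and let $H\not\ni0$ be an affine hyperplane through $x$. A positive multiple of $x$ solves $\TCP(K,q,\A)$ if and only if $\ell(x)=-q^\top x>0$ and $x$ is stationary for $f/\ell^m$ on $K\cap H$. This multiple is unique.
\end{lemma}

\begin{proof}
The equation in \eqref{TCP} holds at $rx$, $r>0$, exactly when $r^{m-1}f(x)=\ell(x)$. For this $r$, the function $\Phi:=\log f-m\log\ell$ satisfies
$$\nabla\Phi(x)=\frac m{\ell(x)}\bigl(\A(rx)^{m-1}+q\bigr),\qquad x^\top\nabla\Phi(x)=0 .$$
Every point of $K$ near $x$ is a positive multiple of a point of $K\cap H$. So stationarity on $K\cap H$ is equivalent to $\nabla\Phi(x)\in K^*$.
\end{proof}

\begin{lemma}\label{slopes}
Let $Y$ be a domain, and let $F,\theta$ be polynomials such that $\theta$ has compact sublevel sets on $Y$. Put $Y^+:=\{x\in Y\mid F(x)>0\}$.
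\begin{itemize}
\item[\rm(i)] $\sigma(\log F,x)\to\infty$ when $x\in Y^+$ tends to a zero of $F$.
\item[\rm(ii)] For all but finitely many $t$, one has $\sigma_\theta(\log F,x)\to\infty$ whenever $x\in Y^+$ tends to a zero $z$ of $F$ with $\theta(z)=t$. The remaining values $t$ are called exceptional.
\item[\rm(iii)] There are $R,J$ such that each $x\in Y^+$ with $\theta(x)\ge R$ admits $w\in T(x)$ with $d\theta(w)=-\theta(x)$ and $d\log F(w)\le J$. If $Y=P$, $\theta(x)=e^\top x$, and $V\subset\inte K^*$ is a closed ball, one may also require $b^\top w<0$ for all $b\in V$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Otherwise there is an analytic curve $x(r)$ with $F(x(0))=0$ which lies in $Y^+$ and has bounded slope for $r>0$. The derivative of $\log F(x(r))$ is asymptotic to $j/r$ for some $j\ge1$, while $x'(r)$ is bounded. Taking $w=-x'(r)/\|x'(r)\|$ gives a contradiction.

(ii) For an integer $C$, let $\Gamma_C:=\{x\in Y^+\mid\sigma_\theta(\log F,x)\le C\}$. Apply the preceding argument to curves in the compact set $Y\cap\theta^{-1}(t)$. It shows that
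$$\mu_C(t):=\inf\bigl(\{1\}\cup F(\Gamma_C\cap\theta^{-1}(t))\bigr)$$
is positive for every $t$. An exceptional value must therefore be a discontinuity of some $\mu_C$. Each $\mu_C$ is semialgebraic and has finitely many discontinuities. So the exceptional set is countable. It is also semialgebraic, and hence finite.

(iii) Otherwise, for every large $R$ there is a point at which the assertion fails with $J=R$. Choose these points semialgebraically. Eventually they form a smooth curve $x(r)$, which we parametrize by $r=\theta$. As $F(x(r))$ is positive and semialgebraic, $r\frac d{dr}\log F(x(r))$ has a finite limit. Thus $w=-rx'(r)$ gives a contradiction. In the special case, $x'(r)$ has the same limit as $x(r)/r\in D$, so $b^\top w<0$ on $V$ for large $r$.
\end{proof}

We now come to the topological condition. Let $B$ be a compact convex semialgebraic set of dimension $k$. A {\it defining function} of $Z\subseteq B$ is a smooth semialgebraic function $\rho$, given near $B$, with $Z=\{x\in B\mid\rho(x)\le0\}$.

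\begin{definition}\label{defknot}
A set $Z$ with defining function $\rho$ is {\it unknotted in $B$} if there is a smooth inward vector field $v$ on $B\setminus Z$ such that $d\rho(v)<0$ near $Z$, and $\rho$ tends to zero along every forward trajectory. Otherwise $Z$ is {\it knotted in $B$}.
\end{definition}

In geometric terms, $Z$ is unknotted if the complement of a thin neighborhood of $Z$ is a product, swept out by arcs that run from $\partial B$ to that neighborhood. Proposition \ref{topology} expresses this by homotopy invariants. The empty set is knotted.

\begin{lemma}\label{independent}
Definition \ref{defknot} does not depend on the defining function. If some defining function has no stationary point in $B\setminus Z$, then $Z$ is unknotted.
\end{lemma}

\begin{proof}
Let $\rho_1,\rho_2$ be defining functions. At every point of $B\setminus Z$ close to $Z$, some inward vector decreases both. If not, there is an analytic curve $x(r)$, $r>0$, of points without such a vector, with $x(0)\in Z$. But both $\rho_i(x(r))$ have positive derivative for small $r>0$, so a small perturbation of $-x'(r)$ is such a vector.

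Glue these vectors into a field near $Z$. Given a field $v$ for $\rho_1$, interpolate from $v$ to the new field inside a set $\{\rho_1\le c\}$ on which both decrease $\rho_1$. Every trajectory still enters this set and then approaches $Z$. This proves the first claim.

For the second, glue inward vectors with $d\rho(v)<0$ on all of $B\setminus Z$. By compactness, no forward trajectory stays in $\{\rho\ge c\}$ for any $c>0$.
\end{proof}

For small $c>0$, define the {\it exterior} of $Z$ and its two ends by
$$E:=B\cap\{\rho\ge c\},\qquad E_0:=\partial B\cap\{\rho\ge c\},\qquad E_1:=B\cap\{\rho=c\}.$$
We use the $s$-cobordism theorem in its relative form \cite{K65,M66}. Let $M$ be a compact smooth cobordism of dimension at least six between manifolds with boundary $M_0$ and $M_1$, with a product structure near its lateral boundary. If both inclusions $M_i\subset M$ are homotopy equivalences and the Whitehead torsion of $(M,M_0)$ vanishes, then the product structure extends to $M$. The torsion is a topological invariant \cite{C74}, and it vanishes if $M$ is simply connected.

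\begin{proposition}\label{topology}
\begin{itemize}
\item[\rm(i)] If $Z$ is unknotted in $B$, then $Z$ is contractible and $\partial B\setminus Z$ is a deformation retract of $B\setminus Z$.
\item[\rm(ii)] Let $k\ge6$. Then $Z$ is unknotted if and only if $E_0\subset E$ and $E_1\subset E$ are homotopy equivalences and the Whitehead torsion of $(E,E_0)$ vanishes.
\item[\rm(iii)] Let $k\ge6$ and $\dim Z\le k-4$. Then $Z$ is unknotted if and only if it is contractible.
\end{itemize}
\end{proposition}

\begin{proof}
(i) The forward flow retracts $B$ onto $B\cap\{\rho\le c\}$, which retracts onto $Z$. A backward trajectory stays away from $Z$, since $d\rho(v)<0$ near $Z$. If it never left $B$, its limit set would be a compact invariant subset of $B\setminus Z$, which is impossible. So the backward flow retracts $B\setminus Z$ onto $\partial B\setminus Z$. In both cases the hitting time is continuous by transversality.

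(ii) If $Z$ is unknotted, the same flow identifies $E$ with $E_0\times[0,1]$, with the intervals over $E_0\cap E_1$ shrunk to points. This gives the stated conditions.

Conversely, assume these conditions. The curve argument of Lemma \ref{independent}, applied to both $\pm x'(r)$, gives inward vectors near $Z$ with either sign of $d\rho$. So for small $c$ there are smooth inward fields $v,w$ on $B\setminus Z$ with $d\rho(v)<0$ and $d\rho(w)=0$ on $\{0<\rho\le2c\}$.

We first smooth the boundary. Place the origin in $\inte B$, and let $g$ be a smooth convex function slightly larger than the gauge of $B$. Gradients of $g$ are close to subgradients of the gauge at nearby points. So if the approximation is good enough, $dg(v)$ and $dg(w)$ are negative near the thin shell $E\cap\{g\ge1\}$. The flow of $w$ then gives a homeomorphism from $(E,E_0,E_1)$ onto the triple $(E',E_0',E_1')$ formed with the smooth body $\{g\le1\}$.

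Along the corner $L:=E_0'\cap E_1'$, the functions $\xi:=\rho-c$ and $\zeta:=1-g$ have independent differentials. Removing $\{\xi+\zeta<\eta\}$ from $E'$, for small $\eta$, leaves a smooth cobordism with lateral boundary $L\times[0,1]$. The height function there is $\varphi:=\xi/(\xi+\zeta)$, and $d\varphi(v)<0$. By the $s$-cobordism theorem, $\varphi$ extends to a function $E'\setminus L\to[0,1]$ without critical points, equal to $1$ on $E_0'$ and to $0$ on $E_1'$. By transversality, $d\varphi(v)<0$ near both ends as well. Interpolating with $-\nabla\varphi$ on a compact subset of $\inte E'$, we arrange $d\varphi(v)<0$ on all of $E'\setminus L$.

A forward trajectory that stayed in $\{\rho>c\}$ would have a compact invariant limit set. This set avoids $\{\rho=c\}$ and the shell, so it lies in $\inte E'$, where $\varphi$ decreases strictly. This is impossible. Hence every trajectory enters $\{\rho\le c\}$, and $Z$ is unknotted.

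(iii) Let $Z$ be contractible. By Hardt's theorem, $E$, $E_0$ and $E_1$ are homotopy equivalent to the complements of $Z$ in $B$, $\partial B$ and $B\cap\{\rho<c\}$, respectively. These three manifolds are simply connected, and $Z$ meets each in codimension at least three. So the complements are simply connected. By excision,
$$H_*(E,E_1)=H_*(B,B\cap\{\rho\le c\})=0,$$
and then $H_*(E,E_0)=0$ by Lefschetz duality. Thus (ii) applies. The other implication is (i).
\end{proof}

\begin{definition}\label{defG}
Let $S=\{x\in K\mid f(x)\le0\}$ for a form $f$. The set $G(K,S)$ consists of $K^*$ and of those $q\notin K^*$ for which $S\cap B_t$ is knotted in $B_t$ for all sufficiently small $t>0$.
\end{definition}

By Lemma \ref{independent}, this set does not depend on $f$. Remark \ref{eindep} shows that for a zero cone it does not depend on $e$ either. By Hardt's theorem, $S\cap B_t$ is homotopy equivalent to the cone $S_q$ of \eqref{Sq} for small $t$. Proposition \ref{topology} therefore gives the following.

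\begin{corollary}\label{contractible}
One has
$$S^*\subseteq\{q\mid S_q\text{ is not contractible}\}\subseteq G(K,S).$$
The second inclusion is an equality if $n\ge7$ and $\dim S\le n-4$.
\end{corollary}

\section{Existence of Solutions}\label{Existence}

The existence theorem does not need copositivity, provided $S$ is taken to be the cone on which the form is nonpositive. For a $K$-copositive tensor this cone is $S_\A$.

\begin{theorem}\label{exist}
Let $\A$ be symmetric, let $S:=\{x\in K\mid\A x^m\le0\}$, and let $q\in G(K,S)$. Then $\TCP(K,q+\varepsilon e,\A)$ is solvable for all sufficiently small $\varepsilon>0$. Moreover, $\TCP(K,q,\A)$ is solvable in each of the following cases:
\begin{itemize}
\item[\rm(a)] $Q(K,\A)$ is closed;
\item[\rm(b)] $S\cap q^\perp=\{0\}$;
\item[\rm(c)] $q\notin\Sigma_\A$, where $\Sigma_\A$ is a semialgebraic set of dimension less than $n$ that does not depend on $q$.
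\end{itemize}
\end{theorem}

\begin{proof}
If $q\in K^*$, then $x=0$ solves all these problems. Let $q\notin K^*$. Apply Lemma \ref{slopes} with $Y=D$, $F=f$ and $\theta=-\ell$. Take $\varepsilon$ with $0\le\varepsilon<\max_D\ell$ such that $-\varepsilon$ is not exceptional, and put
$$\rho:=f/(\ell-\varepsilon)^m .$$

We claim that there is $\eta>0$ such that every $x\in D$ with $f(x)>0$ and $\varepsilon<\ell(x)<\varepsilon+\eta$ admits a vector $w$ with
\begin{equation}\label{collar}
w\in T(x),\qquad d\ell(w)\ge0,\qquad d\log\rho(w)=d\log f(w)-\frac{m\,d\ell(w)}{\ell(x)-\varepsilon}<0 .
\end{equation}
Suppose instead that points $x^{(i)}$ without such a vector converge to $\bar x$ with $\ell(\bar x)=\varepsilon$. If $f(\bar x)=0$, Lemma \ref{slopes}(ii) gives, for large $i$, a tangent vector with $d\ell(w)\ge0$ and $d\log f(w)<0$. It satisfies \eqref{collar}. If $f(\bar x)>0$, take $w=x^*-x^{(i)}$, where $x^*$ maximizes $\ell$ on $D$. Then $d\log f(w)$ is bounded and $d\ell(w)$ has a positive limit, so \eqref{collar} again holds for large $i$. This proves the claim.

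For $t>\varepsilon$ close to $\varepsilon$, the function $\rho$ is a defining function of $S\cap B_t$ in $B_t$. By \eqref{collar}, none of its stationary points in $B_t\setminus S$ lies on the face $\{\ell=t\}$. Since $\ell(x)-\varepsilon=-(q+\varepsilon e)^\top x$ on $D$, Lemma \ref{reduction} turns each of these stationary points into a solution of $\TCP(K,q+\varepsilon e,\A)$. If $\varepsilon$ and $t$ are small, then $S\cap B_t$ is knotted, so such a point exists by Lemma \ref{independent}.

There are only finitely many exceptional values. This proves the first assertion, and (a) follows. Let $\Sigma_\A$ be the set of $q\notin K^*$ for which $0$ is exceptional. Outside this set we may take $\varepsilon=0$. The set is semialgebraic, and by Lemma \ref{slopes}(ii) it meets every line parallel to $e$ in finitely many points. This gives (c). In case (b), $f$ has no zero on $D\cap\{\ell=0\}$, so $q\notin\Sigma_\A$.
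\end{proof}

For symmetric tensors with $S_q=\emptyset$, cases (a) and (b) recover the existence results of \cite{YLH16,G17} and \cite{GP92}, respectively. The proof also counts solutions. Below, reduced homology is taken over any field, and $\widetilde H_{-1}(\emptyset)$ has dimension one.

\begin{theorem}\label{count}
Let $K=\R^n_+$, and let $\A$ and $S$ be as in Theorem \ref{exist}. For almost every $q$,
$$|\SOL(\R^n_+,q,\A)|\ge\sum_{i\ge-1}\dim\widetilde H_i(S_q).$$
\end{theorem}

\begin{proof}
The case $q\in K^*$ is trivial, so let $q\notin K^*\cup\Sigma_\A$. By Sard's theorem, for almost every $q$ each solution $x$ is strictly complementary, and $M:=\nabla^2f(x)_{\alpha\alpha}$ is nonsingular, where $\alpha$ is the support of $x$. Euler's identity gives
$$Mx_\alpha=-m(m-1)q_\alpha,\qquad x_\alpha^\top Mx_\alpha=m(m-1)f(x).$$
So if $f(x)>0$, the quadratic form $M$ is nondegenerate on $q_\alpha^\perp$. The corresponding stationary point of $f$ on $P$ is therefore nondegenerate. The same holds for $\rho=f/\ell^m$ on $B_t$, by the change of variables $x\mapsto x/\ell(x)$.

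For small $t>0$, the set $B_t$ is a simple polytope. Passing a nondegenerate stationary point attaches one cell to the sublevel set of $\rho$, and there are no other changes of homotopy type at positive levels \cite{JJT00}. Hence the number of solutions is at least $\sum_i\dim H_i(B_t,S\cap B_t)$. This is the stated sum, because $B_t$ is contractible.
\end{proof}

\begin{exam}
Let the zero cone $S$ consist of finitely many rays $\R_+s_1,\ldots,\R_+s_N$, and let $r$ be the number of indices with $q^\top s_i<0$. A single point $z$ is unknotted, as the defining function $\|x-z\|^2$ shows. Hence $q\in G(K,S)$ if and only if $r\ne1$, whereas $q\in S^*$ means $r=0$. On the orthant there are at least $|r-1|$ solutions for almost every $q$.
\end{exam}

\begin{exam}
Let $\A$ be the Horn matrix, with form $(\sum_ix_i)^2-4\sum_ix_ix_{i+1}$ on $\R^5_+$, where indices are taken modulo $5$. Its zero cone is the cone over a closed polygonal curve, whose five vertices are the sums of two consecutive unit vectors. So $S_q$ is homotopy equivalent to the subgraph of the $5$-cycle induced by $\{i\mid q_i+q_{i+1}<0\}$. The set $Q(\R^5_+,\A)$ is closed, as it is for every matrix. Thus the LCP is solvable unless this subgraph is a path. The classical theorem covers only the empty subgraph.
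\end{exam}

The next example shows that solvability can be forced even when $S_q$ is contractible.

\begin{exam}
The curve $(r^3-3r,\,r^4-4r^2,\,r^5-10r)$ is an algebraic subset of $\R^3$ and a long trefoil knot \cite{S92}. Let $K=\R^4_+$, and identify $D$ affinely with a large tetrahedron centered at the origin. The curve meets $D$ in an arc $Z$, and the cone $S$ over $Z$ is the zero cone of a sum of squares. The group $\pi_1(D\setminus Z)$ is the trefoil group, while $\partial D\setminus Z$ is an annulus. So $Z$ is knotted by Proposition \ref{topology}(i). By Theorem \ref{exist}(b), every $\A\in\C(S)$ gives a solvable problem for every $q<0$.
\end{exam}

Theorem \ref{exist} goes beyond $S^*$ for every nonconvex zero cone.

\begin{proposition}
For a zero cone $S$, one has $G(K,S)=S^*$ if and only if $S$ is convex.
\end{proposition}

\begin{proof}
If $S$ is convex, a form vanishing on $S$ vanishes on its linear span $L$, so $S=K\cap L$. The orthogonal projection $\A$ onto $L^\perp$ then belongs to $\C(S)$, and $Q(K,\A)\subseteq K^*+L^\perp\subseteq S^*$. Theorem \ref{exist} gives $G(K,S)\subseteq S^*$.

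Conversely, let $G(K,S)=S^*$ and put $X:=S\cap D$. By Corollary \ref{contractible}, every open half-space meets $X$ in an empty or contractible set. The same holds for closed half-spaces, by enlarging them slightly. Hence $X$ and $\conv X$ meet each closed half-space in sets of equal Euler characteristic. These numbers determine a compact semialgebraic set, by Schapira's inversion formula \cite{S95,GLM18}. So $X=\conv X$.
\end{proof}

\begin{remark}
Symmetry cannot be omitted. Let $S$ be the zero cone of the form $f$, and let $q^\top s<0$ for some $s\in S$. Let $\Pi$ be the orthogonal projection onto $s^\perp$. The map $x\mapsto f(x)\Pi x$ comes from a $K$-copositive tensor whose homogeneous solution cone is $S$. Since $s^\top(f(x)\Pi x+q')=s^\top q'$, the problem is infeasible for every $q'$ near $q$.
\end{remark}

\section{Sharpness of the Existence Theorem}\label{Sharpness}

We now construct tensors without solutions. Fix a zero cone $S$ and a vector $q\notin K^*$. Let $f_0$ be the square of a form whose zeros in $K$ are $S$, so that $\nabla f_0=0$ on $S$. Put $H:=\{\ell=1\}$ and $Z:=S\cap P$. By Lemma \ref{reduction}, we need a multiple of $f_0$ that has no new zeros in $K$ and no stationary points in $P\setminus Z$.

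\subsection{From smooth functions to tensors}

We use two models of $P$. Each consists of a domain $Y$ containing $P$ as an open subset, two polynomials $\theta$ and $F_0$, and an algebra $\mathcal R$ of polynomials on $H$. The closure of $P$ in $Y$ is denoted by $\widehat P$.

\medskip\noindent
{\it Model I.} Let $Y:=P$, $\theta(x):=e^\top x$ and $F_0:=f_0$. Let $\mathcal R$ consist of all polynomials on $H$.

\medskip\noindent
{\it Model II.} Suppose that $n\ge3$ and $0\ne s\in S\cap q^\perp$. Then $s$ is a recession direction of $P$. Take affine coordinates $(t,y)\in\R\times\R^{k-1}$ on $H$, where $t=e^\top x$ and $y$ is constant along $s$. On $P$, the coordinate $t$ has a positive lower bound. Write
$$f_0=c(y)\,t^{2j}+\text{terms of lower degree in }t .$$
Translate $y$ so that the line $y=0$ meets $\inte P$ and $c(0)>0$. Then $\inte P$ contains a half-cylinder around this line. With $\iota:=(1,0,\ldots,0)\in\R^{k-1}$, introduce new coordinates on $\{t>0\}$:
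\begin{equation}\label{chart}
\tau:=1/t,\qquad u:=t(ty-\iota),\qquad\text{so that}\qquad y=\tau\iota+\tau^2u,\qquad ty=\iota+\tau u .
\end{equation}
For bounded $u$ and small $\tau>0$, the point $(\tau,u)$ lies in the half-cylinder. Consequently
$$Y:=P\cup\{-1\le\tau\le0\}$$
is a domain in $(\tau,u)$-space, the hyperplane $\{\tau=0\}$ lies in its interior, and $\widehat P=P\cup\{\tau=0\}$. Put
$$\theta:=\|u\|^2,\qquad p_0:=y_1^2+\|ty-\iota\|^2=\tau^2\bigl((1+\tau u_1)^2+\|u\|^2\bigr),\qquad F_0:=f_0\,p_0^{\,j}.$$
Let $\mathcal R$ consist of the polynomials in $(t,y)$ that are also polynomials in $(\tau,u)$. It contains $\theta$ and $F_0$, and $F_0=c(0)(1+\|u\|^2)^j>0$ on $\{\tau=0\}$. It also contains the components of the map $(\tau,u)\mapsto(y,ty,u)$. By \eqref{chart}, this map is an injective immersion of $\R^k$: for fixed $u\ne0$ the vector $ty$ determines $\tau$, and for $u=0$ one has $y_1=\tau$. Finally, $p_0>0$ on $H$, and the leading forms of $p_0$ and $\theta$ in $(t,y)$ are $t^2\|y\|^2$ and $t^4\|y\|^2$. On $K\cap q^\perp$ they vanish only along $s$.

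\medskip
Thus both models have the following properties.
\begin{itemize}
\item[(M1)] $\theta\ge0$ has compact sublevel sets on $Y$, and the zero set of $F_0$ in $\widehat P$ is $Z$.
\item[(M2)] On compact sets, every smooth function on the ambient space of $Y$ is a $C^1$ limit of elements of $\mathcal R$. This is the Weierstrass theorem, applied in Model II after the above immersion.
\item[(M3)] The leading form of $\theta$, as a polynomial on $H$, has no zero in $(K\cap q^\perp)\setminus S$.
\end{itemize}
Fix $R_0>0$ larger than all stationary values of $\theta$ on $Y$ and all exceptional values for $(Y,F_0,\theta)$. The next lemma reduces our problem to a smooth problem on a compact set.

\begin{lemma}\label{closing}
In either model, let $R\ge R_0$, let $\psi$ be a smooth function on the ambient space of $Y$, and put $\Phi:=\log F_0+\psi$. Suppose that at every $x\in\widehat P\setminus Z$,
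\begin{equation}\label{noKKT}
\sigma(\Phi,x)>0\quad\text{if }\theta(x)<R,\qquad\qquad \sigma_\theta(\Phi,x)>0\quad\text{if }\theta(x)=R .
\end{equation}
Then $q\notin Q(K,\A)$ for some $\A\in\C(S)$. In Model I, given a closed ball $V\subset\inte K^*$, one can also achieve $(q+\varepsilon V)\cap Q(K,\A)=\emptyset$ for all small $\varepsilon>0$.
\end{lemma}

\begin{proof}
All slopes below are taken at points of $\widehat P\setminus Z$. By lower semicontinuity and Lemma \ref{slopes}(i),(ii), there are $\kappa>0$ and $R_1>R$ such that
$$\sigma(\Phi,\cdot)\ge\kappa\ \text{ on }\{\theta\le R\},\qquad \sigma_\theta(\Phi,\cdot)\ge\kappa\ \text{ on }\{R\le\theta\le R_1\}.$$
By (M2), approximate $\exp(\psi/2)$ by $p_1\in\mathcal R$, and put
$$p:=p_1^2+\eta(1+\theta^2)^N,$$
where $N>\deg p_1$ and then $\eta>0$ is small. We can arrange $\|\nabla\log p-\nabla\psi\|<\kappa/2$ on $\widehat P\cap\{\theta\le R_1\}$. So $\Phi_1:=\log(F_0p)$ satisfies the two bounds above with $\kappa/2$ in place of $\kappa$. Apply Lemma \ref{slopes}(iii) to $F_0p$, and call the resulting constants $R_2>R_1$ and $J$. For a large integer $M$, define
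\begin{equation}\label{final}
f:=F_0\,p\,\bigl(1+(\theta/R_1)^{2M}\bigr).
\end{equation}
Then $\log f=\Phi_1+\omega(\theta)$, where $\omega(r):=\log(1+(r/R_1)^{2M})$. The derivative $\omega'$ is nonnegative on $[0,\infty)$, tends to zero uniformly on $[0,R]$ as $M\to\infty$, and satisfies $r\omega'(r)\ge M$ for $r\ge R_1$. For large $M$ we examine four regions.
\begin{itemize}
\item On $\{\theta\le R\}$, we have $\sigma(\log f,\cdot)\ge\kappa/4$.
\item On $\{R\le\theta\le R_1\}$, we have $\sigma(\log f,\cdot)\ge\sigma_\theta(\Phi_1,\cdot)\ge\kappa/2$, because $\omega'\ge0$.
\item On $\{R_1\le\theta\le R_2\}$, Lemma \ref{slopes}(ii) gives $\sigma_\theta(\Phi_1,\cdot)\ge1$ in a neighborhood of $Z$ that is independent of $M$. Outside it, $\nabla\Phi_1$ is bounded and $\sigma(\theta,\cdot)$ has a positive lower bound. Hence $\sigma(\log f,\cdot)\ge1$ in the whole region.
\item On $P\cap\{\theta\ge R_2\}$, the vector $w$ of Lemma \ref{slopes}(iii) gives $d\log f(w)\le J-M<0$.
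\end{itemize}
So $f$ has no stationary point in $P\setminus Z$.

Next we turn $f$ into a form. Apart from $f_0$, each factor in \eqref{final} is a polynomial of even degree that is positive on all of $H$. Homogenize it with $\ell$. The result is positive where $\ell\ne0$, and on $q^\perp$ it equals the leading form of the factor. By (M3) and the choice of $p_0$ and $N$, this leading form is positive on $(K\cap q^\perp)\setminus S$. Thus $f$ becomes the form of a tensor $\A\in\C(S)$, of some order $m$, and $\nabla f=0$ on $S$. A solution of $\TCP(K,q,\A)$ in $S$ would give $q\in K^*$. A solution outside $S$ is excluded by Lemma \ref{reduction}.

Finally, in Model I let $q':=q+\varepsilon b$ with $b\in V$. For small $\varepsilon$ we have $q'\notin K^*$. So a solution for $q'$ lies outside $S$ and satisfies $\ell(x)>\varepsilon b^\top x>0$. It gives a stationary point in $P\setminus Z$ of
$$\log f-m\log(1-\varepsilon b^\top x).$$
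On $\{\theta\le R_2\}$, the gradient of the second term is uniformly small and the slope of the first has a positive lower bound. On $\{\theta\ge R_2\}$, both terms decrease along $w$, since $b^\top w<0$. So there is no such point.
\end{proof}

\subsection{Vectors outside $G(K,S)$}

\begin{theorem}\label{sharp}
Let $S$ be a zero cone, let $q\notin G(K,S)$, and let $b\in\inte K^*$. Then there is $\A\in\C(S)$ such that $q\notin Q(K,\A)$, and $q+\varepsilon b\notin\cl Q(K,\A)$ for all sufficiently small $\varepsilon>0$.
\end{theorem}

\begin{proof}
Use Model I, and let $V$ be a ball centered at $b$. There is $R\ge R_0$ such that $S\cap B_{1/R}$ is unknotted in $B_{1/R}$. The map $x\mapsto x/\ell(x)$ is a semialgebraic diffeomorphism that carries $B_{1/R}$ onto $B:=P\cap\{\theta\le R\}$. By Lemma \ref{independent}, there are $c>0$ and a smooth field $v$ on $B\setminus Z$, inward for $B$, such that $df_0(v)<0$ on $\{0<f_0\le c\}$ and $f_0\to0$ along forward trajectories.

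Multiply $v$ by a nonnegative cutoff function that is compactly supported away from $Z$ and equals one on $B\cap\{f_0\ge c/4\}$. Let $\phi_r$ be the flow of the resulting field. By compactness, $\phi_T(B)\subseteq B\cap\{f_0\le c/2\}$ for some $T$. Choose a smooth function $\chi\ge0$ on $\R$ with zero set $(-\infty,c/2]$, and put
$$\psi(x):=\lambda\int_0^T\chi\bigl(f_0(\phi_r(x))\bigr)\,dr .$$
Then $\psi$ vanishes on $B\cap\{f_0\le c/2\}$, and $d\psi(v)=-\lambda\chi(f_0)$ on $B\setminus Z$. Hence $d(\log f_0+\psi)(v)<0$ on $B\cap\{0<f_0\le c\}$. For large $\lambda$, the same holds on the compact set $B\cap\{f_0\ge c\}$. This gives \eqref{noKKT}, and Lemma \ref{closing} applies.
\end{proof}

\begin{remark}\label{eindep}
By Theorems \ref{exist} and \ref{sharp}, a vector $q$ lies in $G(K,S)$ if and only if, for each $\A\in\C(S)$, the problem $\TCP(K,q+\varepsilon e,\A)$ is solvable for all small $\varepsilon>0$. Since $b$ in Theorem \ref{sharp} is arbitrary, $G(K,S)$ does not depend on $e$.
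\end{remark}

\subsection{Solvability without the closedness assumption}

We now determine the vectors that are solvable for every tensor in $\C(S)$. The point of Model II is that it has a region, $\{\tau<0\}$, which does not belong to $P$. Critical points can be moved there.

\begin{theorem}\label{exact}
Let $S$ be a zero cone with $\dim S\le n-2$. Then
$$\bigcap_{\A\in\C(S)}Q(K,\A)=K^*\cup\bigl\{q\in G(K,S)\ \big|\ S\cap q^\perp=\{0\}\bigr\}.$$
\end{theorem}

\begin{proof}
The inclusion $\supseteq$ follows from Theorem \ref{exist}(b). In view of Theorem \ref{sharp}, it remains to find a tensor without solutions when $q\notin K^*$ and $S\cap q^\perp\ne\{0\}$. In this case $n\ge3$, and we use Model II.

Since $\dim Z\le k-2$, the set $\inte P\setminus Z$ is connected. By Hardt's theorem, so is its intersection with $\{\theta<R\}$ for large $R$. Fix such an $R\ge R_0$, and put
\begin{gather*}
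X:=\widehat P\cap\{\theta\le R\},\qquad \Lambda:=X\cap\bigl(\partial P\cup\{\theta=R\}\bigr),\\
U:=\bigl((\inte P\setminus Z)\cup\{-\delta<\tau\le0\}\bigr)\cap\{\theta<R\}.
\end{gather*}
Here $\delta\in(0,1)$ is so small that $F_0>0$ on $\{-\delta\le\tau\le0,\ \theta\le R\}$. The sets $X$ and $\Lambda$ are compact. The set $U$ is open, connected and disjoint from $\Lambda\cup Z$, and it contains $X\setminus(\Lambda\cup Z)$.

{\it Step 1: we obtain \eqref{noKKT} on $\Lambda\setminus Z$.} The value $R$ is neither stationary nor exceptional. So Lemma \ref{slopes} and a partition of unity give $c>0$ and a smooth field $w$ near $X\setminus Z$ that is inward for $Y$ and satisfies
$$d\theta(w)<0\ \text{ on }(X\setminus Z)\cap\{\theta=R\},\qquad dF_0(w)<0\ \text{ on }X\cap\{0<F_0\le c\}.$$
Let $x_0\in\Lambda$ with $F_0(x_0)\ge c$. Choose coordinates $(r,z)$ centered at $x_0$ in which $w=\partial/\partial r$. Locally, the trajectory $\{z=0\}$ meets $\Lambda$ only at $x_0$. Put
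$$\beta:=-r\,\chi_1(r)\chi_2(z),$$
where $\chi_1,\chi_2\ge0$ are bump functions with small supports, equal to one near $0$. If the support of $\chi_2$ is small enough, then $\Lambda$ misses the set where $\chi_1'(r)\chi_2(z)\ne0$. Therefore $d\beta(w)\le0$ on $\Lambda\setminus Z$, with strict inequality near $x_0$. By compactness, a large multiple $\psi_1$ of a finite sum of such functions satisfies $d(\log F_0+\psi_1)(w)<0$ on all of $\Lambda\setminus Z$.

{\it Step 2: we make the set of critical points finite.} By lower semicontinuity and Lemma \ref{slopes}, the slopes in \eqref{noKKT} now have a positive lower bound on $\Lambda\setminus Z$. So \eqref{noKKT} persists there if we add a small linear function to $\log F_0+\psi_1$. By Sard's theorem, we may choose it so that the sum $\Phi_2$ is a Morse function on $\{F_0>0\}$. By Lemma \ref{slopes}(i), its critical points in $U$ do not accumulate at $Z$. Hence there are finitely many.

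{\it Step 3: we remove them from $\widehat P$.} The manifold $U$ is connected and has dimension $k\ge2$. So there is a diffeomorphism $h$, equal to the identity outside a compact subset of $U$, that moves all these points into $U\cap\{\tau<0\}$. The function $\Phi:=\Phi_2\circ h^{-1}$ agrees with $\Phi_2$ near $\Lambda$ and near $Z$, and it has no critical point in $U\cap\widehat P$. Also, $\psi:=\Phi-\log F_0$ extends smoothly to $\R^k$. Thus \eqref{noKKT} holds, and Lemma \ref{closing} completes the proof.
\end{proof}

Every boundary point of $S^*$ is orthogonal to a nonzero element of $S$. So when $\dim S\le n-2$, the closedness assumption in \cite[Theorem 4.1]{YLH16} cannot be removed at any boundary point of $S^*$ outside $K^*$, even for symmetric tensors. Combining Theorem \ref{exact} with Corollary \ref{contractible} gives a particularly simple statement.

\begin{corollary}\label{simple}
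Let $n\ge7$, let $S$ be a zero cone with $\dim S\le n-4$, and let $q\notin K^*$. Then $\TCP(K,q,\A)$ is solvable for every $\A\in\C(S)$ if and only if $S\cap q^\perp=\{0\}$ and $S_q$ is empty or not contractible.
\end{corollary}

Let $\mathbf 1:=(1,\ldots,1)^\top$.

\begin{corollary}
No algorithm decides, given $n$ and a union $S$ of proper faces of $\R^n_+$, whether $\TCP(\R^n_+,-\mathbf 1,\A)$ is solvable for every $\A\in\C(S)$. Moreover, no computable function of $n$ bounds the least order of a tensor in $\C(S)$ without a solution, over those $S$ for which one exists.
\end{corollary}

\begin{proof}
Let $\Delta$ be a finite simplicial complex. Choose $n\ge\max\{7,\dim\Delta+5\}$ such that its vertices lie in $\{1,\ldots,n\}$. Let $S$ be the set of $x\ge0$ whose support is a face of $\Delta$. This is the zero cone of
$$\sum_{\alpha\notin\Delta}(\mathbf 1^\top x)^{n-|\alpha|}\prod_{i\in\alpha}x_i .$$
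We have $\dim S\le n-4$, and $S_{-\mathbf 1}$ is homotopy equivalent to $\Delta$. By Corollary \ref{simple}, a tensor without a solution exists exactly when $\Delta$ is contractible. Contractibility of finite simplicial complexes is undecidable, by a theorem of Novikov; see the appendix of \cite{T16}. For each fixed order, the existence of such a tensor is decidable by the Tarski--Seidenberg theorem. A computable bound on the order would therefore decide contractibility.
\end{proof}

\section{Conclusions}\label{Conclusions}

For symmetric copositive tensors on a proper semialgebraic cone, the dual cone $S^*$ in the classical existence theorem can be replaced by the topologically defined set $G(K,S)$. When the order is unrestricted, this set is exactly where $S$ forces solvability under small shifts in an interior direction of $K^*$. When $\dim S\le n-2$, we have also found where $S$ forces solvability with no shift and no closedness assumption.

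Three questions are not settled here. Our converses use tensors of large order, and more may be forced when the order is fixed. The tensors of Theorem \ref{sharp} are not shown to have a closed set $Q(K,\A)$. Finally, Theorem \ref{exact} does not cover $\dim S=n-1$, where $S$ can separate $K$.

\begin{thebibliography}{99}

\bibitem{BCR98} Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)

\bibitem{C74} Chapman, T.A.: Topological invariance of Whitehead torsion. Amer. J. Math. 96, 488--497 (1974)

\bibitem{CPS92} Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)

\bibitem{DP03} Dimca, A., Papadima, S.: Hypersurface complements, Milnor fibers and higher homotopy groups of arrangements. Ann. of Math. 158, 473--507 (2003)

\bibitem{D83} Durfee, A.H.: Neighborhoods of algebraic sets. Trans. Amer. Math. Soc. 276, 517--530 (1983)

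\bibitem{GLM18} Ghrist, R., Levanger, R., Mai, H.: Persistent homology and Euler integral transforms. J. Appl. Comput. Topol. 2, 55--60 (2018)

\bibitem{G17} Gowda, M.S.: Polynomial complementarity problems. arXiv:1609.05267 (2016)

\bibitem{GP92} Gowda, M.S., Pang, J.-S.: Some existence results for multivalued complementarity problems. Math. Oper. Res. 17, 657--669 (1992)

\bibitem{H20} Hieu, V.T.: Solution maps of polynomial variational inequalities. arXiv:1807.00321 (2018)

\bibitem{JJT00} Jongen, H.Th., Jonker, P., Twilt, F.: Nonlinear Optimization in Finite Dimensions. Kluwer, Dordrecht (2000)

\bibitem{K65} Kervaire, M.A.: Le th\'eor\`eme de Barden--Mazur--Stallings. Comment. Math. Helv. 40, 31--42 (1965)

\bibitem{M66} Milnor, J.: Whitehead torsion. Bull. Amer. Math. Soc. 72, 358--426 (1966)

\bibitem{N89} Nabutovsky, A.: Nonrecursive functions in real algebraic geometry. Bull. Amer. Math. Soc. 20, 61--65 (1989)

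\bibitem{PN19} Pham, T.-S., Nguyen, C.H.: Complementary problems with polynomial data. arXiv:1908.00332 (2019)

\bibitem{P67} Phillips, A.: Submersions of open manifolds. Topology 6, 171--206 (1967)

\bibitem{S95} Schapira, P.: Tomography of constructible functions. In: Lecture Notes in Computer Science 948, pp. 427--435. Springer, Berlin (1995)

\bibitem{S92} Shastri, A.R.: Polynomial representations of knots. Tohoku Math. J. 44, 11--17 (1992)

\bibitem{SQ16} Song, Y., Qi, L.: Tensor complementarity problem and semi-positive tensors. J. Optim. Theory Appl. 169, 1069--1078 (2016)

\bibitem{T16} Tancer, M.: Recognition of collapsible complexes is NP-complete. Discrete Comput. Geom. 55, 21--38 (2016)

\bibitem{W69} Wilson, F.W.: Smoothing derivatives of functions and applications. Trans. Amer. Math. Soc. 139, 413--428 (1969)

\bibitem{YLH16} Yu, W., Ling, C., He, H.: On the properties of tensor complementarity problems. arXiv:1608.01735 (2016)

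\end{thebibliography}

\end{document}
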